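# Sharp Error Tolerances for the Residuals of an Anchored Proximal Point Algorithm with Error Correction in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $T$ be a maximal monotone operator with a zero in a real Hilbert space, and let $\Omega$ be a closed convex set containing its domain. Cho, Kang, and Zhou studied the iteration $\bar x_n=J_{\beta_n}(x_n+e_n)$, $x_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})P_\Omega(\bar x_n-e_n)$ for square-summable errors $e_n$. Assume that $1=\alpha_0>\alpha_1\ge\alpha_2\ge\cdots>0$, that $\alpha_n\to0$, that $\{\beta_n\}$ is nondecreasing, and that $\beta_{n+1}/\alpha_{n+1}\le\beta_n/\alpha_n+\beta_{n+1}$. We characterize the bounds $\|e_n\|\le\varepsilon_n$ which guarantee, for every $T$ in every Hilbert space, that the residual $r_n=x_n-J_{\beta_n}x_n$ tends to zero, or that it is $O(\alpha_n)$. For $\alpha_n=1/(n+1)$, constant $\beta_n$, and nonincreasing $\varepsilon_n$, the two conditions are $\varepsilon_n=o(1/\sqrt{\log n})$ and $\varepsilon_n=O(1/(n\sqrt{\log n}))$. In that case no correction by another prescribed linear combination of the errors relaxes either condition, while for subdifferentials the logarithm in the second can be removed. If $x_0=u$ is a zero and all errors are bounded by $\varepsilon$, the worst value of $\|r_n\|^2$ is $\varepsilon^2(\log(1/\alpha_n)+O(1))$.

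## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. Recall that $T\subset H\times H$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in T$, and *maximal monotone* if it also has no proper monotone extension. In the latter case the *resolvent* $J_t=(I+tT)^{-1}$, $t>0$, is defined on all of $H$ and is firmly nonexpansive. In particular, $J_t$ and $I-J_t$ are nonexpansive. Moreover, $\|x-J_tx\|\le t|Tx|$, where $|Tx|=\inf\{\|y\|:y\in Tx\}$.

We always take $T$ maximal monotone with $T^{-1}0\ne\emptyset$, and $\Omega$ closed and convex with $D(T)\subset\Omega$. The metric projection $P_\Omega$ satisfies
$$\langle x-P_\Omega x,\,P_\Omega x-z\rangle\ge0,\qquad\forall x\in H,\ z\in\Omega.\tag{1.1}$$

Rockafellar [1] proved that the proximal point algorithm for $0\in Tz$ converges weakly when its errors are summable. By adding the anchor of Halpern [2], Kamimura and Takahashi [3] and Xu [4] obtained strong convergence, again for summable errors. Cho, Kang, and Zhou [5] subtracted the error after each step:
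$$x_n+e_n\in\bar x_n+\beta_nT\bar x_n,\qquad y_n=P_\Omega(\bar x_n-e_n),\qquad x_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})y_n.\tag{1.2}$$
(We have shifted the index of $\alpha_n$ by one.) The subtraction is the extragradient step of Solodov and Svaiter [6]. It is shown in [5] that $\{x_n\}$ converges strongly to a zero if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to\infty$, and $\sum\|e_n\|^2<\infty$.

The accuracy of $x_n$ is measured by the *residual*
$$r_n=x_n-J_{\beta_n}x_n.$$
It differs by at most $\|e_n\|$ from the computed vector $x_n+e_n-\bar x_n\in\beta_nT\bar x_n$. For exact steps, constant $\beta_n$, and suitable $\alpha_n$, Halpern's iteration has $\|r_n\|=O(1/n)$ [7, 8], and this order is optimal [9]. Variable step sizes are treated in [10].

Several recent papers ask how much error this rate can bear. Alacaoglu et al. [11] retain it for errors of order $\|r_n\|/(\sqrt n\log n)$. Yang et al. [12] give bounds for relaxed resolvents and show that, for the reflected resolvent, the exact condition on the tolerances is $\sum n\varepsilon_n<\infty$. Lee [13] shows that a dual Halpern iteration in normed spaces amplifies errors of size $\varepsilon$ to at most $O(\varepsilon\log n)$. Le et al. [14] handle nonsummable errors by a fixed Tikhonov regularization. These methods use only a bound on the error. Algorithm (1.2) uses the vector $e_n$ itself, which is known whenever the inner solver returns a point of the graph of $T$.

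*Question 1.* How far beyond square summability can the errors in (1.2) go if the residuals are to tend to zero, or to keep their error-free rate?

*Question 2.* Would a more elaborate correction tolerate larger errors?

We answer Question 1, and Question 2 for prescribed linear corrections, under the condition
$$1=\alpha_0>\alpha_1\ge\alpha_2\ge\cdots>0,\qquad0<\beta_0\le\beta_1\le\cdots,\qquad\frac{\beta_{n+1}}{\alpha_{n+1}}\le\frac{\beta_n}{\alpha_n}+\beta_{n+1}.\tag{C}$$
It holds for constant $\beta_n$ and $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$. It also holds for $\beta_n=n+1$ and $\alpha_n=2/(n+2)$, which satisfy the hypotheses of [5]. Our results concern the residual of the last iterate, and the lower bounds place no restriction on the dimension.

The upper bound is a weighted sum of monotonicity inequalities, as in the analyses of exact methods in [8, 15]. Here every pair of iterates is used. The resulting weights $1/(n-k)$ also occur in [13] and in last-iterate bounds for subgradient methods [16].

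For $0\le k\le n$, write
$$A_n=\prod_{j=1}^n(1-\alpha_j)^{-1},\qquad\pi_{k,n}=\frac{A_k}{A_n}.$$
Under (C), also write
$$c_n=\alpha_nA_n,\qquad I_n=\Big\{k:1\le n-k\le\frac1{2\alpha_n}\Big\}.$$
We need the following lemmas.

**Lemma 1.1** (see [17, Corollaire 2.1]). *Every nonempty monotone set has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.*

**Lemma 1.2.** *Assume (C). Then $A_n=c_0+\cdots+c_n$, the sequence $\{\beta_n/c_n\}$ is nonincreasing, and, for $0\le k\le n$:*

(i) $\pi_{k,n}\le c_k/c_n\le\beta_k/\beta_n\le1$;

(ii) $1-(n-k)\alpha_n\le\pi_{k,n}\le\exp(-(n-k)\alpha_n)$ *and* $1/A_n\le1/(n+1)\le\alpha_n$;

(iii) *if $k\in I_n$, then $k\ge(n-1)/2$, $\pi_{k,n}\ge1/2$, and $\beta_k\ge\beta_n/2$.*

*Proof.* We have $c_0=A_0=1$ and $A_n-A_{n-1}=c_n$. The last inequality of (C) reads $(1-\alpha_{n+1})\beta_{n+1}/\alpha_{n+1}\le\beta_n/\alpha_n$. Dividing by $A_n$ gives $\beta_{n+1}/c_{n+1}\le\beta_n/c_n$. Together with $c_k/c_n=\pi_{k,n}\alpha_k/\alpha_n$, this proves (i).

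In particular, $\{c_n\}$ is nondecreasing. Hence $A_n-A_k\le(n-k)c_n$ and $n+1\le A_n\le(n+1)c_n$. Since also $\pi_{k,n}\le(1-\alpha_n)^{n-k}$, (ii) follows. Part (iii) follows from (i) and (ii). $\square$

In the next lemma the numbers $c_k$ are arbitrary. The sign pattern in its part (i) is an instance of a theorem on ultrametric matrices [18]; we include a direct proof.

**Lemma 1.3.** *Let $\beta_k,c_k>0$, $0\le k\le n$, with $a_k=\beta_k/c_k$ nonincreasing. Put $B_k=\sum_{j=k}^n\beta_jc_j$, $B_{n+1}=0$, and*
$$d_k=\frac{B_{k+1}}{\beta_k},\qquad\Delta=\operatorname{diag}(d_0,\dots,d_n),\qquad G_{kl}=\sum_{j\le\min(k,l)}c_j,\qquad L=(\Delta+G)^{-1}.$$

(i) *The symmetric matrix $L$ has nonpositive off-diagonal entries and nonnegative row sums, and $d_kL_{kk}\le1$. It maps the vector $(c_0+\cdots+c_k)_{k}$ to $(0,\dots,0,1)$.*

(ii) *For $V_0,\dots,V_n\in H$ and $\xi_k=\sum_lL_{kl}V_l$,*
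$$2\sum_{k=0}^n\Big\langle\xi_k,\sum_{j\le k}\beta_jV_j\Big\rangle\ge a_n\|V_n\|^2+B_0\Big\|\sum_{k=0}^n\xi_k\Big\|^2+\sum_{k<n}B_{k+1}\|\xi_k\|^2.\tag{1.3}$$

*Proof.* (i) The matrix $G$ is positive definite, and $Q=G^{-1}$ is the matrix of the form $\sum_k(s_k-s_{k-1})^2/c_k$, where $s_{-1}=0$. Thus $Q$ has nonpositive off-diagonal entries and nonnegative row sums.

Temporarily replace $d_n=0$ by a positive number. Then $\Delta^{-1}+Q$ is positive definite with nonpositive off-diagonal entries, so its inverse $M$ is entrywise nonnegative. From $\Delta+G=G(\Delta^{-1}+Q)\Delta$ we get
$$L=\Delta^{-1}MQ=\Delta^{-1}-\Delta^{-1}M\Delta^{-1}.$$
The first expression shows that the row sums are nonnegative. The second gives the off-diagonal signs and $d_kL_{kk}\le1$. Now let $d_n\to0$. Finally, when $d_n=0$, the vector in (i) is the last column of $\Delta+G$.

(ii) Put $\Xi_k=\sum_{j\ge k}\xi_j$ and $U_k=\sum_{j\le k}c_j\Xi_j$, with $\Xi_{n+1}=U_{-1}=0$. The relation $V=(\Delta+G)\xi$ says that $V_k=d_k\xi_k+U_k$. The left side of (1.3) equals $2\sum_k\beta_k\langle\Xi_k,V_k\rangle$, and
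$$\begin{aligned}2\beta_k\langle\Xi_k,U_k\rangle&=a_k\big(\|U_k\|^2-\|U_{k-1}\|^2\big)+\beta_kc_k\|\Xi_k\|^2,\\2\beta_kd_k\langle\Xi_k,\xi_k\rangle&=B_{k+1}\big(\|\Xi_k\|^2-\|\Xi_{k+1}\|^2+\|\xi_k\|^2\big).\end{aligned}$$
Sum over $k$. The terms in $\Xi$ telescope to $B_0\|\Xi_0\|^2$. Since $\{a_k\}$ is nonincreasing, the terms in $U$ add up to at least $a_n\|U_n\|^2=a_n\|V_n\|^2$. $\square$

The next lemma underlies the nonlinear examples. It turns small violations of monotonicity into a large final residual.

**Lemma 1.4.** *Let $0<\beta_0\le\cdots\le\beta_n$ and $\alpha_1,\dots,\alpha_n\in[0,1)$. Let $\eta_0,\dots,\eta_n\ge0$, where $\eta_k=0$ unless $k<n$ and $\pi_{k,n}\ge1/2$. Then there are vectors $z_k,\bar z_k,v_k$, $0\le k\le n$, in a Euclidean space $Z$ such that*
$$z_0=0,\qquad z_k=\bar z_k+\beta_kv_k,\qquad z_{k+1}=(1-\alpha_{k+1})\bar z_k\quad(k<n),\tag{1.4}$$
$$\langle v_k-v_l,\bar z_k-\bar z_l\rangle\ge-\frac{\eta_k}{\beta_k}-\frac{\eta_l}{\beta_l},\qquad\langle v_k,\bar z_k\rangle\ge-\frac{\eta_k}{\beta_k},\tag{1.5}$$
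$$\|\beta_nv_n\|^2\ge\frac1{44}\sum_{k<n}\frac{\eta_k}{n-k}.\tag{1.6}$$

*Proof.* The assertions are additive under orthogonal sums. We may therefore assume that $\eta_k=0$ unless $\ell\le n-k<2\ell$, for a single power of two $\ell$, and that $E=\sum\eta_k>0$.

Let $Z=\mathbb C$, regarded as a real plane, and let $\omega=1/(\beta_n\sqrt{2\ell})$. Given $z_k$, choose $\varphi_k$ of modulus $\eta_k/\sqrt{2E}$ with $|z_k+\varphi_k|=|z_k|+|\varphi_k|$, and set
$$\bar z_k=\frac{z_k+\varphi_k}{1+\mathrm i\beta_k\omega},\qquad v_k=\mathrm i\omega\bar z_k-\frac{\varphi_k}{\beta_k}.$$
Define $z_0$ and $z_{k+1}$ by (1.4); the middle relation in (1.4) then holds as well. We have $|\bar z_k|\le\sum_j|\varphi_j|=\sqrt{E/2}$. Since multiplication by $\mathrm i\omega$ is skew, (1.5) follows from the Cauchy–Schwarz inequality.

Finally,
$$|\bar z_n|=\sum_{k<n}|\varphi_k|\,\pi_{k,n}\prod_{j=k}^n(1+\beta_j^2\omega^2)^{-1/2}\ge\frac12\sqrt{\frac E2}\Big(1+\frac1{2\ell}\Big)^{-\ell}.$$
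As $\varphi_n=0$, we get $|\beta_nv_n|^2=|\bar z_n|^2/(2\ell)\ge E/(16\exp(1)\,\ell)$, which gives (1.6). $\square$

The last two lemmas are used only in Section 3. The first is a two-point form of an inequality in [5, Lemma 1.3]. The second is a discrete form of Brézis's smoothing estimate [17, Théorème 3.2].

**Lemma 1.5.** *If $K$ is firmly nonexpansive on $H$, then $\|K(x+e)-e-Kx'\|^2\le\|x-x'\|^2+\|e\|^2$ for all $x,x',e\in H$.*

*Proof.* The vector $a=K(x+e)-Kx'$ satisfies $\|a\|^2\le\langle a,x-x'+e\rangle$. Hence
$$\|a-e\|^2\le2\langle a,x-x'\rangle-\|a\|^2+\|e\|^2\le\|x-x'\|^2+\|e\|^2.\qquad\square$$

**Lemma 1.6.** *Let $F$ be proper, convex, and lower semicontinuous, and let $K=(I+\partial F)^{-1}$. For $x,q\in H$ and every integer $\ell\ge1$,*
$$|\partial F(K^\ell x)|\le|\partial F(q)|+\frac{\|x-q\|}{\ell}.$$

*Proof.* We may assume that $\partial F(q)\neq\emptyset$. Take $v\in\partial F(q)$ and put $\tilde F=F-F(q)-\langle v,\cdot-q\rangle\ge0$. Let $s_j=K^jx$ and $g_j=s_{j-1}-s_j\in\partial F(s_j)$. By convexity,
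$$\tilde F(s_j)\le\langle g_j-v,s_j-q\rangle,\qquad\langle g_j-v,g_j\rangle\le\tilde F(s_{j-1})-\tilde F(s_j).$$
Multiply the second inequality by $j-1$ for $j\ge2$ and sum by parts. This gives
$$\sum_{j=1}^\ell(j-1)\langle g_j-v,g_j\rangle\le\sum_{j=1}^\ell\langle g_j-v,s_j-q\rangle.$$
Now use the identities
$$2\langle g_j,s_j-q\rangle=\|s_{j-1}-q\|^2-\|s_j-q\|^2-\|g_j\|^2,\qquad\sum_{j=1}^\ell\big((j-1)g_j-(s_j-q)\big)=-\ell(s_\ell-q).$$
They yield
$$\sum_{j=1}^\ell(2j-1)\|g_j\|^2\le\|x-q\|^2-\|s_\ell-q\|^2-2\ell\langle v,s_\ell-q\rangle\le\|x-q\|^2+\ell^2\|v\|^2.$$
Since $\|g_j\|$ is nonincreasing, the left side is at least $\ell^2\|g_\ell\|^2$. $\square$

## 2. The main results

A *run* is any choice of $H$, $T$, $\Omega$, points $u,x_0\in H$, and errors $\{e_n\}$, together with the sequences generated by (1.2). It has *tolerance* $\{\varepsilon_n\}$ if $\|e_n\|\le\varepsilon_n$ for all $n$. A *centered run* is one with $\Omega=H$ and $u=x_0=0\in T^{-1}0$.

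**Theorem 2.1.** *Assume (C). For every run, every $p\in T^{-1}0$, and every $n\ge1$,*
$$\|r_n-\alpha_n(u-p)\|^2\le\alpha_n^2\big(\|u-p\|^2+\|x_0-u\|^2\big)+\sum_{k<n}\mu_{k,n}\|e_k\|^2,\tag{2.1}$$
*where*
$$\mu_{k,n}=\frac{\pi_{k,n}^2\,\beta_nc_n}{\sum_{j=k+1}^n\beta_jc_j}\le\frac{2\alpha_n\pi_{k,n}^2}{1-\pi_{k,n}^2}\le\frac{\exp(-(n-k)\alpha_n)}{n-k}.\tag{2.2}$$
*In particular, for $\alpha_n=1/(n+1)$, constant $\beta_n$, and $x_0=u$,*
$$\|(n+1)r_n-(u-p)\|^2\le\|u-p\|^2+\sum_{k<n}\frac{(k+1)^2}{n-k}\|e_k\|^2.$$

*Proof.* Since $r_n$ does not depend on $e_n$, we may take $e_n=0$. Then $y_n=\bar x_n=J_{\beta_n}x_n$. For $k\le n$, put
$$t_k=\frac{x_k+e_k-\bar x_k}{\beta_k}\in T\bar x_k,\qquad q_k=\bar x_k-e_k-y_k,\qquad\hat e_k=\bar x_k-y_k=e_k+q_k,$$
$$v_k=\frac{x_k-y_k}{\beta_k}=t_k+\frac{q_k}{\beta_k},\qquad V_k=A_kv_k.$$
Thus $q_n=\hat e_n=0$ and $v_n=r_n/\beta_n$.

By Lemma 1.2, we may apply Lemma 1.3 with $c_k=\alpha_kA_k$, and its matrix $L$ maps $(A_k)_k$ to $(0,\dots,0,1)$. Hence the symmetric matrix $\lambda_{kl}=A_kA_lL_{kl}$ has nonpositive off-diagonal entries and nonnegative row sums $\sigma_k$. We estimate
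$$\Sigma=\sum_{k,l=0}^n\lambda_{kl}\langle v_k,\bar x_l-p\rangle$$
from both sides.

*Claim 1.* $\Sigma\ge\sum_{k<n}A_k^2\langle q_k,\hat e_k\rangle/B_{k+1}$.

For each $k$,
$$\sum_l\lambda_{kl}(\bar x_l-p)=\sigma_k(\bar x_k-p)+\sum_{l\ne k}|\lambda_{kl}|(\bar x_k-\bar x_l),\tag{2.3}$$
and the coefficients on the right add up to $\lambda_{kk}$. Pairing (2.3) with $t_k$ and summing over $k$ gives
$$\sum_k\sigma_k\langle t_k,\bar x_k-p\rangle+\sum_{k<l}|\lambda_{kl}|\langle t_k-t_l,\bar x_k-\bar x_l\rangle\ge0.$$
By (1.1), $\langle q_k,\bar x_k-z\rangle\ge\langle q_k,\hat e_k\rangle$ for all $z\in\Omega$. The choice $z=\bar x_k$ shows that $\langle q_k,\hat e_k\rangle\le0$. Since $p$ and all $\bar x_l$ lie in $\Omega$, the pairing of (2.3) with $q_k/\beta_k$ is at least $\lambda_{kk}\langle q_k,\hat e_k\rangle/\beta_k$. For $k<n$, Lemma 1.3(i) gives $\lambda_{kk}/\beta_k\le A_k^2/B_{k+1}$, and the claim follows.

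*Claim 2.* Inequality (2.1) holds.

From $A_{k+1}(x_{k+1}-u)=A_k(y_k-u)$ we obtain
$$A_k(\bar x_k-p)=x_0-u-\sum_{j\le k}\beta_jV_j+A_k\hat e_k+A_k(u-p).$$
With $\xi=LV$, we have $\Sigma=\sum_k\langle\xi_k,A_k(\bar x_k-p)\rangle$ and $\sum_kA_k\xi_k=V_n$. Apply (1.3), and then the inequality $2\langle a,b\rangle-B\|a\|^2\le\|b\|^2/B$, to get
$$2\Sigma\le-\frac{\beta_n}{c_n}\|V_n\|^2+2\langle V_n,u-p\rangle+\frac{\|x_0-u\|^2}{B_0}+\sum_{k<n}\frac{A_k^2\|\hat e_k\|^2}{B_{k+1}}.$$
Now $\|\hat e_k\|^2-2\langle q_k,\hat e_k\rangle\le\|\hat e_k-q_k\|^2=\|e_k\|^2$. Hence Claim 1 yields
$$\frac{\beta_n}{c_n}\|V_n\|^2-2\langle V_n,u-p\rangle\le\frac{\|x_0-u\|^2}{B_0}+\sum_{k<n}\frac{A_k^2\|e_k\|^2}{B_{k+1}}.\tag{2.4}$$
Multiply by $\beta_nc_n/A_n^2$. The left side becomes $\|r_n\|^2-2\alpha_n\langle r_n,u-p\rangle$, and the coefficient of $\|x_0-u\|^2$ is at most $A_n^{-2}\le\alpha_n^2$. Adding $\alpha_n^2\|u-p\|^2$ to both sides proves (2.1).

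*Claim 3.* The inequalities in (2.2) hold.

For $1\le j\le n$, Lemma 1.2(i) and $\pi_{j-1,n}=(1-\alpha_j)\pi_{j,n}$ give
$$\frac{\beta_jc_j}{\beta_nc_n}\ge\pi_{j,n}\frac{c_j}{c_n}=\frac{\alpha_j\pi_{j,n}^2}{\alpha_n}\ge\frac{\pi_{j,n}^2-\pi_{j-1,n}^2}{2\alpha_n}.$$
Summing over $k<j\le n$ proves the first inequality. With $s=(n-k)\alpha_n$, Lemma 1.2(ii) bounds the middle term of (2.2) by $\alpha_n\exp(-s)/\sinh s$. Since $\sinh s\ge s$, the second inequality follows. $\square$

For a constant tolerance, the weights in (2.1) add up to the correct value, within an additive constant.

**Theorem 2.2.** *Assume (C), and let $n\ge1$ and $\varepsilon>0$. Let $W_n$ be the supremum of $\|r_n\|^2$ over all runs with $x_0=u\in T^{-1}0$ and $\|e_k\|\le\varepsilon$ for all $k$. Then*
$$\varepsilon^2\Big(\log\frac1{\alpha_n}-4\Big)\le W_n\le\varepsilon^2\Big(\log\frac1{\alpha_n}+1\Big).$$

*Proof.* Write $\alpha=\alpha_n$. The upper bound follows from Theorem 2.1 with $p=u$, since
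$$\sum_{j\ge1}\frac{\exp(-j\alpha)}j=-\log(1-\exp(-\alpha))\le\log\frac1\alpha+\alpha.$$

For the lower bound we may assume $4\alpha<1$. Regard $H=L^2((0,1);\mathbb C)$ as a real Hilbert space. Let $T$ be multiplication by $\mathrm i\omega(t)$, where $\omega(t)=\beta_n^{-1}\sqrt{t/(1-t)}$. This operator is skew-adjoint, hence maximal monotone, and $J_{\beta_k}$ is multiplication by $\zeta_k=(1+\mathrm i\beta_k\omega)^{-1}$. In a centered run,
$$r_n=-(1-\zeta_n)\sum_{k<n}\pi_{k,n}\Big(\prod_{k<j<n}\zeta_j\Big)(1-\zeta_k)e_k.\tag{2.5}$$
For $k\le n$, Lemma 1.2(i) gives
$$|\zeta_k|\ge\sqrt{1-t},\qquad|1-\zeta_k|=\beta_k\omega|\zeta_k|\ge\pi_{k,n}\sqrt t.$$

For $1\le j\le n$, take $|e_{n-j}(t)|=\varepsilon j\,t^{1/2}(1-t)^{(j-1)/2}$, so that $\|e_{n-j}\|^2=\varepsilon^2j/(j+1)$. Choose the arguments of these functions so that every term in (2.5) is nonnegative.

By Lemma 1.2(ii), $\pi_{n-j,n}^2\ge2\pi_{n-j,n}-1\ge1-2j\alpha$ for $j\le n$, while $1-2j\alpha<0$ for $j>n$. Therefore
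$$|r_n(t)|\ge\varepsilon t^{3/2}\sum_{j=1}^\infty(1-2j\alpha)\,j(1-t)^{j-1}=\varepsilon t^{3/2}\Big(\frac1{t^2}-\frac{2\alpha(2-t)}{t^3}\Big)\ge\frac{\varepsilon}{\sqrt t}\Big(1-\frac{4\alpha}t\Big).$$
It follows that
$$\|r_n\|^2\ge\varepsilon^2\int_{4\alpha}^1\Big(\frac1t-\frac{8\alpha}{t^2}\Big)dt\ge\varepsilon^2\Big(\log\frac1{4\alpha}-2\Big).$$
Since $\log4<2$, the proof is complete. $\square$

We now answer Question 1. No regularity of the tolerances is assumed.

**Theorem 2.3.** *Assume (C) and $\alpha_n\to0$. Let $\{\varepsilon_n\}$ be any nonnegative sequence, and put*
$$\Lambda_n=\sum_{k\in I_n}\frac{\varepsilon_k^2}{n-k}.$$

(a) *Every run with tolerance $\{\varepsilon_n\}$ satisfies $r_n\to0$ if and only if $\Lambda_n\to0$.*

(b) *Let $\rho_n>0$ with $\{\rho_n/\alpha_n\}$ nondecreasing, for instance $\rho_n=\alpha_n$. Every run with tolerance $\{\varepsilon_n\}$ satisfies $\|r_n\|=O(\rho_n)$ if and only if $\Lambda_n=O(\rho_n^2)$.*

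*Proof.* In case (a), put $\rho_n=1$.

*Claim 1.* The conditions are sufficient.

Let $\theta_k=\varepsilon_k/\rho_{k+1}$. For large $k$ we have $k\in I_{k+1}$, so $\varepsilon_k^2\le\Lambda_{k+1}$. Thus $\theta_k\to0$ in case (a), and $\{\theta_k\}$ is bounded in case (b).

If $k<n$ and $k\notin I_n$, then $\pi_{k,n}^2\le\exp(-1)$, and (2.2) gives $\mu_{k,n}\le4\alpha_n\pi_{k,n}^2$. Also,
$$\pi_{k,n}\rho_{k+1}\le\pi_{k+1,n}\frac{\alpha_{k+1}}{\alpha_n}\rho_n=\frac{c_{k+1}}{c_n}\rho_n.$$
Using $c_{k+1}\le c_n$ and $\alpha_n/c_n=1/A_n$, we obtain
$$\sum_{k<n}\mu_{k,n}\varepsilon_k^2\le\Lambda_n+4\rho_n^2\sum_{k<n}\frac{c_{k+1}}{A_n}\theta_k^2.$$
The weights $c_{k+1}/A_n$ have sum less than one, and $A_n\to\infty$. So the last sum tends to zero in case (a) and is bounded in case (b). As $\alpha_n\to0$ and $\alpha_n=O(\rho_n)$, Theorem 2.1 proves the claim.

*Claim 2.* For each $n\ge1$ there is a centered run with tolerance $\{\varepsilon_k\}$ whose errors vanish outside $I_n$ and for which $\|r_n\|^2\ge\Lambda_n/176$.

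Let $\{h_k:k\in I_n\}$ be an orthonormal basis of a Euclidean space $Y$. Put $e_k=\varepsilon_kh_k$ for $k\in I_n$, and $e_k=0$ otherwise. Define
$$w_0=0,\qquad\bar w_k=w_k+\tfrac12e_k,\qquad s_k=\frac{e_k}{2\beta_k},\qquad w_{k+1}=(1-\alpha_{k+1})(\bar w_k-e_k).$$
Then $w_k+e_k=\bar w_k+\beta_ks_k$, and $w_k$ is a combination of $e_0,\dots,e_{k-1}$ with nonpositive coefficients. With $\eta_k=\|e_k\|^2/4$, it follows that
$$\langle s_k,\bar w_k\rangle=\frac{\eta_k}{\beta_k},\qquad\langle s_k,\bar w_l\rangle\le0\quad(l\ne k).\tag{2.6}$$

Apply Lemma 1.4 to these $\eta_k$, and let $H=Y\oplus Z$. By (1.5) and (2.6), the set
$$\{(0,0)\}\cup\big\{\big((\bar w_k,\bar z_k),(s_k,v_k)\big):0\le k\le n\big\}\tag{2.7}$$
is monotone. Let $T$ be a maximal monotone extension. Since resolvents are single valued, the centered run with errors $(e_k,0)$ has $x_k=(w_k,z_k)$ and $\bar x_k=(\bar w_k,\bar z_k)$ for $k\le n$. As $e_n=0$, we have $r_n=(0,\beta_nv_n)$, and (1.6) proves the claim.

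*Claim 3.* The conditions are necessary.

Suppose that the condition fails. Choose indices with $n_{m+1}>2n_m+1$ along which $\Lambda_n$ stays away from zero in case (a), or $\Lambda_n/\rho_n^2\to\infty$ in case (b). By Lemma 1.2(iii), the sets $I_{n_m}$ are disjoint.

Form the orthogonal sum of the runs that Claim 2 gives for these indices. The resolvents of the summands are nonexpansive and fix zero, so the sum of the operators has everywhere defined resolvents and is maximal monotone. At each step at most one summand has a nonzero error. We thus obtain a single run with tolerance $\{\varepsilon_n\}$ such that $\|r_{n_m}\|^2\ge\Lambda_{n_m}/176$ for all $m$. $\square$

**Corollary 2.4.** *Assume (C), with $\alpha_n$ of exact order $n^{-\gamma}$ for some $0<\gamma\le1$, and let $\{\varepsilon_n\}$ be nonincreasing.*

(a) *Every run with tolerance $\{\varepsilon_n\}$ satisfies $r_n\to0$ if and only if $\varepsilon_n=o(1/\sqrt{\log n})$.*

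(b) *Every such run satisfies $\|r_n\|=O(n^{-\gamma})$ if and only if $\varepsilon_n=O(n^{-\gamma}/\sqrt{\log n})$.*

*Proof.* We have $\sum_{k\in I_n}(n-k)^{-1}\sim\gamma\log n$, and $\varepsilon_n\le\varepsilon_k\le\varepsilon_{\lfloor(n-1)/2\rfloor}$ for $k\in I_n$. Apply Theorem 2.3. $\square$

*Remark 2.5.* These tolerances do not keep the iterates bounded, so the argument of [5], which starts from boundedness, does not reach them. To see this, let $T$ be the normal cone operator of the nonpositive cone in $\ell^2$, and let $e_k=\varepsilon_kh_k$, where $\{h_k\}$ is the standard basis. In a centered run, $\bar x_k=x_k$ and
$$\|x_n\|^2=\sum_{k<n}\pi_{k,n}^2\varepsilon_k^2.$$
This tends to infinity for $\alpha_n=1/(n+1)$ and $\varepsilon_n=(n+1)^{-1/4}$.

The next corollary, unlike [5, Corollary 2.3], needs no continuity. Its conclusion concerns residuals only.

**Corollary 2.6.** *Let $\Omega\subset H$ be closed and convex, and let $S:\Omega\to\Omega$ be pseudocontractive with a fixed point. Assume (C), $\alpha_n\to0$, and $\Lambda_n=O(\alpha_n^2)$. Suppose that points $\bar x_n\in\Omega$ and errors with $\|e_n\|\le\varepsilon_n$ satisfy*
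$$x_n+e_n=(1+\beta_n)\bar x_n-\beta_nS\bar x_n,$$
*where $x_{n+1}$ is defined as in (1.2). Then $\|\bar x_n-S\bar x_n\|=O(\alpha_n/\beta_n)$.*

*Proof.* By Lemma 1.1, the monotone operator $I-S$ has a maximal monotone extension with domain in $\Omega$. The given sequences form a run for this extension, and $\beta_n\|\bar x_n-S\bar x_n\|\le\|r_n\|+\varepsilon_n$. Now use Theorem 2.3(b) and the bound $\varepsilon_n^2\le\Lambda_{n+1}$, valid for large $n$. $\square$

We turn to Question 2. Fix arbitrary real numbers $\gamma_{kj}$, $0\le j\le k$. A *modified run* is a run with $\Omega=H$ in which the middle relation of (1.2) is replaced by
$$y_k=\bar x_k+\sum_{j\le k}\gamma_{kj}e_j.\tag{2.8}$$
This allows corrections of any order, with unlimited memory and unbounded coefficients.

**Theorem 2.7.** *Assume (C) and $\alpha_n\to0$, and let $\{\varepsilon_n\}$ be nonincreasing. For any coefficients $\gamma_{kj}$ and any $n\ge1$, there is a centered modified run with tolerance $\{\varepsilon_k\}$ such that*
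$$\|r_n\|^2\ge\frac{\varepsilon_n^2}{2816}\Big(\log\frac1{\alpha_n}-2\Big).\tag{2.9}$$
*If $r_n\to0$ in every modified run with this tolerance, then $\varepsilon_n^2\log(1/\alpha_n)\to0$. If $\|r_n\|=O(\alpha_n)$ in every such run, then $\varepsilon_n^2\log(1/\alpha_n)=O(\alpha_n^2)$. In particular, no rule (2.8) improves either threshold in Corollary 2.4.*

*Proof.* We may assume $\varepsilon_n>0$. Take $Y$ and $h_k$ as in the proof of Theorem 2.3. Put $e_k=\varepsilon_nh_k$ for $k\in I_n$, and $e_k=0$ otherwise. For $k\le n$, define
$$w_0=0,\qquad\bar w_k=\frac{w_k+e_k}{1+\beta_k/\beta_n},\qquad s_k=\frac{\bar w_k}{\beta_n},\qquad w_{k+1}=(1-\alpha_{k+1})\Big(\bar w_k+\sum_{j\le k}\gamma_{kj}e_j\Big).$$
Again $w_k+e_k=\bar w_k+\beta_ks_k$, and $w_k$ lies in the span of the earlier errors. So, for $k\in I_n$, we have $\langle\bar w_k,h_k\rangle\ge\varepsilon_n/2$ and $\langle\bar w_l,h_k\rangle=0$ for $l<k$. The points $\bar w_k$, $k\in I_n$, are therefore at distance at least $\varepsilon_n/2$ from one another and from zero. The remaining $\bar w_l$ with $l<n$ vanish.

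At most one $k\in I_n$ satisfies $\|\bar w_k-\bar w_n\|<\varepsilon_n/4$. Put $\eta_k=\varepsilon_n^2/64$ for the other $k\in I_n$, and $\eta_k=0$ for all remaining indices. If $\eta_k>0$ and $l\ne k$, then Lemma 1.2(iii) gives
$$\langle s_k-s_l,\bar w_k-\bar w_l\rangle\ge\frac{\varepsilon_n^2}{16\beta_n}\ge\frac{\eta_k}{\beta_k}+\frac{\eta_l}{\beta_l},\qquad\langle s_k,\bar w_k\rangle\ge\frac{\eta_k}{\beta_k}.$$
For all indices these inner products are nonnegative.

Hence the set (2.7), formed with the vectors that Lemma 1.4 gives for these $\eta_k$, is monotone. A maximal monotone extension produces a centered modified run with
$$\|r_n\|^2\ge\|\beta_nv_n\|^2\ge\frac{\varepsilon_n^2}{44\cdot64}\Big(\sum_{k\in I_n}\frac1{n-k}-1\Big).$$
The sum is at least $\log(1/(2\alpha_n))$, which proves (2.9).

Since (2.8) is linear, an orthogonal sum of these modified runs is again a modified run. The remaining assertions follow as in Claim 3 of Theorem 2.3. $\square$

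*Remark 2.8.* Omitting the correction costs a power of $n$. Let $\gamma_{kj}=0$, $\alpha_k=1/(k+1)$, and $\beta_k=1$, and let $\{\varepsilon_k\}$ be nonincreasing. Let $T$ be multiplication by $\mathrm i/\sqrt n$ on $\mathbb C$, and put $\zeta=(1+\mathrm i/\sqrt n)^{-1}$. A centered modified run has
$$r_n=(1-\zeta)\sum_{k<n}\pi_{k,n}\zeta^{n-k}e_k.$$
Errors of modulus $\varepsilon_n$ on $I_n$, with suitable arguments, give $|r_n|\ge\sqrt n\,\varepsilon_n/10$. Taking orthogonal sums shows that the rate $O(1/n)$ then requires $\varepsilon_n=O(n^{-3/2})$, and that $r_n\to0$ requires $\varepsilon_n=o(n^{-1/2})$.

The same arguments cover the unrelaxed case of the weakly convergent algorithm in [5, Theorem 2.7]. For exact steps, (2.10) below is the estimate of Brézis and Lions [19].

**Theorem 2.9.** *In (1.2), let $\alpha_n=0$ for $n\ge1$, and let $\beta_n>0$ be arbitrary. For every run and every $p\in T^{-1}0$,*
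$$\frac{\|r_n\|^2}{\beta_n^2}\le\frac{\|x_0-p\|^2}{\sum_{j=0}^n\beta_j^2}+\sum_{k<n}\frac{\|e_k\|^2}{\sum_{j=k+1}^n\beta_j^2}.\tag{2.10}$$
*If $\beta_n$ is constant, then every run with tolerance $\{\varepsilon_n\}$ satisfies $r_n\to0$ if and only if $\sum_{k<n}\varepsilon_k^2/(n-k)\to0$.*

*Proof.* The anchor has no effect, so take $u=p$. Repeat Claims 1 and 2 of Theorem 2.1 with $A_k=1$, using $c_k=\beta_k$ in Lemma 1.3. Now $\lambda=L$ has nonnegative row sums by Lemma 1.3(i), and the terms containing $u-p$ vanish. Thus (2.4) becomes (2.10), which also proves sufficiency.

For necessity, note that $\pi_{k,n}=1$. Hence Claims 2 and 3 of Theorem 2.3 apply with $I_n=\{k:(n-1)/2\le k<n\}$. They give $\sum_{k\in I_n}\varepsilon_k^2/(n-k)\to0$, and in particular $\varepsilon_n\to0$. The terms with $k\notin I_n$ add up to at most $(2/n)\sum_{k<n}\varepsilon_k^2$, which tends to zero as well. $\square$

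## 3. Applications

We now apply the preceding results to the minimization of a convex function $f$. With $T=\partial f$, $\Omega=H$, $\beta_n=\beta>0$, and $\alpha_n=1/(n+1)$, algorithm (1.2) becomes
$$\bar x_n=\arg\min_{z\in H}\Big\{f(z)+\frac1{2\beta}\|z-x_n-e_n\|^2\Big\},\qquad x_{n+1}=\frac{u+(n+1)(\bar x_n-e_n)}{n+2}.\tag{3.1}$$
The examples with large residuals in Section 2 all involve rotations. For subdifferentials, the logarithm in Corollary 2.4(b) disappears.

**Theorem 3.1.** *Let $f:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, with a minimizer $p$. If $\|e_n\|=O(1/n)$, then the sequence (3.1) satisfies $\|r_n\|=O(1/n)$. Conversely, a tolerance $\{\varepsilon_n\}$ which guarantees this rate for all such $f$ must be $O(1/n)$.*

*Proof.* Replacing $f$ by $\beta f$, we may assume $\beta=1$. For the converse, take $f(x)=x^2/2$ on $\mathbb R$, $u=x_0=0$, and $e_k=-\varepsilon_k$. Then $x_k\ge0$ and $y_k=(x_k+\varepsilon_k)/2$, so $r_{k+1}\ge\varepsilon_k/8$.

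Now assume $\|e_n\|=O(1/n)$. Constants $C$ may depend on the run, but not on $n$, $k$, or $\ell$. Put
$$b_k=x_{k+1}-y_k=\frac{u-y_k}{k+2}.$$

*Claim 1.* The sequence $\{y_k\}$ is bounded, and
$$\|b_k-b_{n-1}\|\le C\Big(\frac{n-k}{n^2}+\frac1{n^{3/2}}\Big),\qquad\frac n2\le k<n.$$

Let primes denote the run with the same $u$ and $x_0$ and with no errors. It stays within $\max\{\|u-p\|,\|x_0-p\|\}$ of $p$. By Theorem 2.1,
$$\|y'_{k+1}-y'_k\|\le\|r'_{k+1}\|+\|b'_k\|=O(1/k).$$
Lemma 1.5 and induction give
$$(k+1)^2\|y_k-y'_k\|^2\le\sum_{j\le k}(j+1)^2\|e_j\|^2=O(k).$$
Thus $\{y_k\}$ is bounded, and $\|y_k-y_{n-1}\|\le C((n-k)/n+n^{-1/2})$ for $n/2\le k<n$. The claim follows from the formula for $b_k$.

Fix $n\ge8$. Put $F=f-\langle b_{n-1},\cdot\rangle$ and $K=(I+\partial F)^{-1}=J_1(\cdot+b_{n-1})$. For integers $1\le\ell\le n/4$, let $q_\ell=K^\ell y_{n-2\ell}$.

*Claim 2.* We have
$$\frac{\|y_{n-\ell}-q_\ell\|}{\ell}\le C\Big(\frac\ell{n^2}+\frac1{n^{3/2}}+\frac1{n\sqrt\ell}\Big).$$

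Indeed, $y_{k+1}=K(y_k+b_k-b_{n-1}+e_{k+1})-e_{k+1}$. Repeated use of Lemma 1.5 and the triangle inequality gives
$$\|y_{n-\ell}-q_\ell\|\le\sum_{k=n-2\ell}^{n-\ell-1}\|b_k-b_{n-1}\|+\Big(\sum_{k=n-2\ell}^{n-\ell-1}\|e_{k+1}\|^2\Big)^{1/2}.$$
Now apply Claim 1.

*Claim 3.* $\|r_n\|\le C/n$.

Let $m$ be the largest power of two not exceeding $n/4$. Since $-b_{n-1}\in\partial F(p)$, Lemma 1.6 yields
$$|\partial F(q_m)|\le\|b_{n-1}\|+\frac{\|y_{n-2m}-p\|}m\le\frac Cn.$$
For $\ell=1,2,4,\dots,m/2$, the same lemma gives
$$|\partial F(q_\ell)|\le|\partial F(q_{2\ell})|+\frac{\|y_{n-2\ell}-q_{2\ell}\|}\ell.$$
By Claim 2, the last terms add up to at most $C(1/n+n^{-3/2}\log n)=O(1/n)$. Hence $|\partial f(q_1)|\le|\partial F(q_1)|+\|b_{n-1}\|\le C/n$.

Also, $\|x_n-q_1\|\le\|b_{n-1}\|+\|y_{n-1}-q_1\|\le C/n$. Since $I-J_1$ is nonexpansive,
$$\|r_n\|\le\|x_n-q_1\|+|\partial f(q_1)|\le\frac Cn.\qquad\square$$
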